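# Exact Minimax Rates for Stochastic Contextual Preference Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is repeatedly shown a random set of $K$ items with features in $\mathbb R^d$. It plays at most $q$ of them and sees only a winner drawn from a linear Plackett–Luce model. Saha (2021) showed that the regret is $\sqrt{dT}$ up to logarithmic factors, for long horizons and under an eigenvalue condition. We remove that condition and determine the minimax expected regret up to an absolute constant. For every $q\ge2$ its order is

$$\min\Big\{\,d\sqrt T,\ \ \sqrt{dT\log\big(2+K\min\{1,T/d^2\}\big)},\ \ K^{1/4}T^{3/4}\Big\},$$

provided that $T\ge d^2\log^6(2d)$, or else that $d\ge K^2$ and $T\ge K^3$. At long horizons, therefore, no factor of $\log T$ is needed, while $\sqrt{\min\{d,\log K\}}$ is unavoidable. This last factor fades as $T$ falls from $d^2$ to $d^2/K$, and below that point $\sqrt{dT}$ is no longer the right order. The algorithms run in polynomial time.

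## 1 Introduction

In a contextual bandit problem the available actions change every round, and features let the learner transfer experience between them. Often only comparisons can be observed: a user picks one of the displayed items but never reports a score. Saha [1] formalised this as the stochastic contextual preference bandit. The main theorem of that paper (Thm. 5 there, with $\delta=1/T$) bounds the expected regret by

$$t_0+O\Big(\sqrt{dT\,\log T\,\log(KT)\,\log(dT)}\Big).$$

The initial exploration length $t_0$ is at least of order $d^3$, and it is infinite when the item covariance is singular. The accompanying lower bound is $\Omega(\sqrt{dT})$, proved for $T\ge d^2$ or for $K=d$.

This leaves open which logarithms are necessary, and what happens when the dimension is large compared with the horizon. Under the conditions of Thm. 1, the answer is as follows.

| Horizon | Minimax regret, up to an absolute constant |
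|---|---|
| $T\ge d^2$ | $\sqrt{dT\min\{d,\log K\}}$ |
| $d^2/K\le T\le d^2$ | $\sqrt{dT\log(2+KT/d^2)}$ |
| $T\le d^2/K$ | $K^{1/4}T^{3/4}$ |

The contributions are these.

1. Our first algorithm has regret $O\big(\sqrt{dT\min\{d,\log K\}}+d^{3/2}\log^3(2d)\big)$ for all $d,K,T$ and every context distribution (Thm. 7).

2. Our second algorithm uses the dimension only to shorten the list of candidates, and then finishes with a dimension-free tournament. Varying the length of the list traces out the whole table (Thm. 9).

3. We prove a matching lower bound for every subset size $q$ (Thm. 12). For $T\ge d^2$ it holds even when the $K$ items are independent draws from a known isotropic law (Thm. 13). In the range of Thm. 1, larger subsets therefore save at most a constant factor.

**Related Works.** Bengs et al. [6] extend the $\tilde O(\sqrt{dT})$ bound of [1] to other comparison models. Other work obtains $\tilde O(d\sqrt T)$ for duels with a better dependence on the curvature of the link [5, 9]. That curvature is an absolute constant under the normalisation of [1], which we keep. For logistic rewards, Bae and Lee [4] remove the eigenvalue condition and obtain $\tilde O(\sqrt{dT}+d^{5/2})$, with three logarithms under the root. Their contexts need not be i.i.d.

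For linear rewards and i.i.d. sets, Yu and Oh [20] obtain $O\big(\sqrt{dT\log(KT)\log d\,\log\log T}\big)$, against a lower bound of order $\sqrt{dT\log K}$ [13]. For arbitrary context sequences an extra $\sqrt{\log T}$ is necessary [14]. For one fixed action set, Wang [18] obtains $O(d\sqrt T)$. Without a bound on $d$, Abe and Long [2] prove $O(K^{1/2}T^{3/4})$ and $\Omega(K^{1/4}T^{3/4})$ for linear rewards. The regression reduction for duels in [16] also pays $K^{1/2}$. To our knowledge, no earlier bound for the preference model is tight up to constants, and the middle row of the table is new.

Several of our tools are borrowed:

- Choosing samples independently of their own outcomes is due to Auer [3].
- Sampling inversely to estimated gaps comes from [2], and its use across epochs from [17].
- The tournament adapts median elimination [10].
- The estimator is an online Newton step [12], analysed with an energy inequality of the kind used in [11].
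- Greedy design goes back to Wynn [19] and was used with random sets in [15, 21]. Potentials with higher powers appear in [7].
- Confidence levels that vary with the stage are used in [14, 18].
- The lower bound uses DeVore's incoherent vectors [8].

## 2 Preliminaries and Problem Formulation

**Notations.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only, and $\|z\|_V^2=z^\top Vz$. For a nonnegative function $\phi$ on a set of $K$ items, $\langle\phi\rangle_r$ is the mean of its $r$ largest values. This quantity is subadditive in $\phi$ and nonincreasing in $r$. It bounds the average of $\phi$ over any $r$ or more items, however they are chosen. A function defined on only some items is extended by zero.

### 2.1 Problem Setup

Let $d,K\ge2$ and $2\le q\le K$. The context sets $S_1,S_2,\dots$ are i.i.d. from an unknown law $\mathcal P$ on $K$-tuples of vectors in the unit ball of $\mathbb R^d$. This includes the case of independent items treated in [1]. Items are identified by position, and ties are broken by position.

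**Feedback Model.** The learner plays a nonempty multiset $X_t$ of at most $q$ items of $S_t$. It observes a winner $x\in X_t$, drawn with probability proportional to $\exp(x^\top\theta^*)$, where $\theta^*$ is unknown and $\|\theta^*\|\le1$. In a duel $(x,y)$, item $x$ wins with probability $\sigma((x-y)^\top\theta^*)$, where $\sigma(s)=1/(1+e^{-s})$. As in [1], an item may be played against itself.

**Objective.** Let $x^*$ be the best item of the current set, and let $\Delta(x)=(x^*-x)^\top\theta^*\in[0,2]$. The regret and the minimax regret are

$$R_T=\sum_{t=1}^T\frac1{|X_t|}\sum_{x\in X_t}\Delta(x),\qquad R_q^*=\inf_{\text{learner}}\ \sup_{\mathcal P,\theta^*}\ \mathbb E R_T .$$

The learner knows $d$, $K$ and $T$. Define

$$\Lambda=\min\big\{d,\ \log(2+K\min\{1,T/d^2\})\big\},\qquad \mathcal R=\min\big\{\sqrt{dT\Lambda},\ K^{1/4}T^{3/4}\big\},$$

and write $L=\min\{d,\log(2K)\}$ throughout.

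**Theorem 1 (Minimax regret).** *Suppose that (A) $T\ge d^2\log^6(2d)$, or that (B) $d\ge K^2$ and $T\ge K^3$. Then $R_q^*\asymp\mathcal R$.*

**Remark 1.** Once $T\ge K^4\log^6(2K^2)$, the theorem covers every dimension. For bounded $K$ it gives $\Theta(\min\{\sqrt{dT},T^{3/4}\})$ for all $d$ and $T$, since only finitely many pairs $(d,T)$ are excluded.

## 3 Dueling Feedback ($q=2$): Algorithms and Analysis

Both algorithms maintain a *state* $(\epsilon,a,c)$. Here $\epsilon\in(0,1]$ is a target accuracy. The rule $a$ picks an *anchor* $a(S)$ from any set $S$. The rule $c$ gives each item a *cost* $c(S,x)\ge\epsilon$, which stands in for its gap. Suppressing $S$, write $z_x=x-a$ and $u(x)=z_x^\top\theta^*$.

Costly items need only rough estimates. We therefore judge an estimate $\hat u$ by its *excess error* at tolerance $\alpha>0$:

$$\chi(x)=\big(|\hat u(x)-u(x)|-\alpha c(x)\big)_+ .$$

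Inside expectations, rules are evaluated on a fresh set $S\sim\mathcal P$ that is independent of the run. An item $x^\circ$ is *predetermined* for a subroutine if it depends only on $S$, $\theta^*$ and the history before that subroutine.

Complete proofs for this section are in Appendix A.

### 3.1 Shared Components

**The estimator.** Let $f=20\sigma$ on $[-2,2]$, extended to $\mathbb R$ along its tangents at the endpoints. Then $2\le f'\le5$, and $f'$ is 2-Lipschitz. Each subroutine starts from $\theta=0$ and $V=\lambda I$. To *update* after a duel $(x,a)$, set $z=z_x$ and $o=\mathbf 1\{x\text{ wins}\}$. Draw an independent $U$ uniformly from $[-\frac12,\frac12]$, and compute in order

$$y=20(o+U),\qquad V\leftarrow V+zz^\top,\qquad \theta\leftarrow\theta+V^{-1}z\,\big(y-f(z^\top\theta)\big).$$

**Lemma 2 (Bias and fluctuation).** *Consider a fixed sequence of updates and rescalings $V\leftarrow V/4$, with independent outcomes. Suppose that $h=\|z\|_{V^{-1}}^2\le1/10$ before each update. Put $b=\mathbb E\theta-\theta^*$ and $\xi=\theta-\mathbb E\theta$. There are absolute constants $C_0,C_1$ such that:*

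*(a) at all times and for all $v\ne0$, $\ \mathbb E\exp\big((v^\top\xi)^2/(C_0\|v\|^2_{V^{-1}})\big)\le2$;*

*(b) an update from $(b,V)$ to $(b',V')$ satisfies $\ \|b'\|_{V'}^2+\frac12(z^\top b)^2\le\|b\|_V^2+C_1h^2$.*

The nonlinearity of the link thus enters through $\sum h^2$. Unlike the usual potential $\sum h$, this sum does not grow with time.

**Lemma 3 (Fourth-power potential).** *If $V_{t+1}=V_t+z_tz_t^\top$ and $\|z_t\|^2_{V_1^{-1}}\le\tau\le1$ for all $t$, then $\sum_t\|z_t\|_{V_t^{-1}}^4\le2d\tau$.*

The *design* of a run of the estimator consists of the earlier history, the context sets seen during the run, and all its random draws except the outcomes and the variables $U$. In every run below, the duels are a function of the design. Lem. 2 therefore applies conditionally on the design.

**Sampling by cost.** The first subroutine takes a rule $A$ that selects $N$ items from each set. Its other inputs are integers $1\le r\le N$ and $n\ge1$, and a number $\lambda\ge40$.

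> **Probe$(A,r,\lambda,n)$**
>
> For $t=1,\dots,2n$, with current values $\theta_t$ and $V_t$:
>
> 1. Put $w_t(x)=\epsilon\|z_x\|^2_{V_t^{-1}}/c(x)$ for $x\in A$.
> 2. With probability $\frac12$, draw $x$ uniformly from $A$. Otherwise draw it uniformly from the $r$ items of $A$ with the largest $w_t$.
> 3. With probability $\epsilon/c(x)$, play $(x,a)$ and update. Otherwise play $(a,a)$.
>
> Draw $\iota$ uniformly from $\{n+1,\dots,2n\}$. Return the rules $\hat u(x)=z_x^\top\theta_\iota$ and $w=w_\iota$.

**Lemma 4 (Guarantee of Probe).** *For every state:*

*(a) $\mathbb E\langle w\rangle_r\le64d/n$.*

*(b) Let $W\ge0$ be a function of the design and $S$, and restrict $\chi$ to $\{x\in A:w(x)\le W\}$. Put $\beta=\frac Nn\big(\lambda+\min\{d/\lambda,\,n/\lambda^2\}\big)$. For predetermined $x^\circ$ and $1\le r'\le K$,*

$$\mathbb E\chi(x^\circ)\lesssim\frac{\beta+\mathbb EW}{\alpha\epsilon},\qquad \mathbb E\langle\chi\rangle_{r'}\lesssim\frac{\beta+\log(1+2N/r')\,\mathbb EW}{\alpha\epsilon}.$$

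For $0<\delta\le1$, let **Ridge$(A,\delta)$** denote Probe with $r=N$, $\lambda=40(1/\delta+\sqrt{N/\delta})$ and $n=\lceil N\lambda/\delta\rceil$. It lasts $O(N/\delta^2+(N/\delta)^{3/2})$ rounds, whatever the dimension. Here $\beta\lesssim\delta$ and $w\le4/\lambda\le\delta$. Taking $W=\delta$ in Lem. 4 gives, on all of $A$,

$$\mathbb E\chi(x^\circ)\lesssim\frac{\delta}{\alpha\epsilon},\qquad \mathbb E\langle\chi\rangle_{r'}\lesssim\frac{\delta\log(2+N/r')}{\alpha\epsilon}.\tag{1}$$

**The outer loop.** For $1\le k\le K$, a *$k$-screen* is a subroutine that returns an estimate on all of $S$ with the following property. For every state, at tolerance $\alpha=1/8$, for all predetermined $x^\circ$ and all $1\le r\le K$,

$$\mathbb E\chi(x^\circ)\lesssim\epsilon,\qquad \mathbb E\langle\chi\rangle_r\lesssim\epsilon\log(2+k/r).\tag{2}$$

Put $\alpha_i=2^{-i/8}/8$ and $\mu_i=2\sum_{l\ge i}\alpha_l$. Let $k_1=k$ and $k_{i+1}=\lceil k_i/2\rceil$. Let $I\ge1$ be the first index with $k_I=1$.

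> **Screen-and-Halve$(k,\text{ a }k\text{-screen},J)$**
>
> Let $a_0$ be the first item, and let $c_0\equiv1$. For each level $j=0,\dots,J-1$, use the state $(\epsilon_j,a_j,c_j)$ with $\epsilon_j=2^{-j}$:
>
> 1. Run the screen to obtain $\hat u_0$. Put $Y_0=S$.
> 2. For $i=0,\dots,I-1$: if $i\ge1$, obtain $\hat u_i$ from Ridge$(Y_i,2^{-i/4}\epsilon_j^2)$. Then let $Y_{i+1}$ be the $k_{i+1}$ items of $Y_i$ with the largest $\hat u_i(x)-(\mu_i-\alpha_i)c_j(x)$.
> 3. Let $a_{j+1}$ be the item in $Y_I$, and put $c_{j+1}=\epsilon_{j+1}+(-\hat u_0)_++c_j/8$.
>
> Play $(a_J,a_J)$ in all remaining rounds.

**Lemma 5 (Costs track gaps).** *For $0\le j\le J$ and all $r$,*

$$\mathbb Ec_j(x^*)\lesssim\epsilon_j,\qquad \mathbb E\Delta(a_j)\lesssim\epsilon_j,\qquad \mathbb E\langle(\Delta-c_j)_+\rangle_r\lesssim\epsilon_j\log(2+k/r).$$

*Consequently, a round of Probe with parameter $r$ at level $j$ has expected regret $O(\epsilon_j\log(2+k/r))$.*

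### 3.2 Algorithm-1: Staged-Screen

**Main Idea.** We take $k=1$, so no halving is needed. The screen halves a bound $\tau_s$ on the squared widths $\|z_x\|^2_{V^{-1}}$, one stage at a time. By Lem. 3, stage $s$ needs only $O(d/\tau_s)$ duels. Because the sets are i.i.d., few future sets contain an item that is still too wide. Dividing $V$ by four after each stage makes the estimator forget the bias caused by early samples.

Put

$$\tau_s=\frac{2^{-s}}{10\sqrt d},\qquad \rho_s=\sqrt d\,\tau_s+\sqrt{L\tau_s},\qquad s_*=\min\{s\ge0:\rho_s\le\epsilon\},$$

$$n_s=\Big\lceil\epsilon^{-1}\Big(s_*d^{3/2}+(s_*-s)^2d\sqrt{L/\tau_s}\Big)\Big\rceil .$$

> **Staged-Screen**
>
> Start with $\lambda=40\sqrt d$, $\theta^0=0$ and $A_0=S$. For $s=0,\dots,s_*-1$:
>
> 1. Put $A_s'=\{x\in A_s:c(x)\le(s_*-s)\rho_s\}$.
> 2. For $n_s$ rounds: if some $x\in A_s'$ has $\|z_x\|_{V^{-1}}^2>\tau_s/8$, play $(x,a)$ and update. Otherwise play $(a,a)$.
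> 3. Set $V\leftarrow V/4$ and store $(\theta^{s+1},V^{s+1})=(\theta,V)$. Put $A_{s+1}=\{x\in A_s':\|z_x\|^2_{(V^{s+1})^{-1}}\le\tau_{s+1}\}$.
>
> Return $\hat u(x)=z_x^\top\theta^s$, where $s$ is the last index with $x\in A_s$.

**Analysis.**

**Lemma 6.** *Staged-Screen is a 1-screen. When Screen-and-Halve calls it with accuracy $\epsilon$, its expected regret is $O\big(dL/\epsilon+d^{3/2}\log^2(2d/\epsilon)\big)$.*

**Theorem 7 (Regret with Staged-Screen).** *Run Screen-and-Halve with $k=1$, Staged-Screen, and the least $J\ge0$ such that $2^{-J}\le\sqrt{dL/T}$. For all $d,K,T$,*

$$\mathbb ER_T\lesssim\sqrt{dT\min\{d,\log(2K)\}}+d^{3/2}\log^3(2d).$$

*Proof (sketch).* The terms $dL/\epsilon_j$ form a geometric series. The other term of Lem. 6 matters only at the $O(\log 2d)$ levels with $\epsilon_j\ge1/d$. The full proof is in Appendix A.6. $\square$

### 3.3 Algorithm-2: Spread-Screen

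**Main Idea.** Singling out one item costs a factor $\log K$ in sample size. Keeping a good item among $k$ survivors costs only $\log(2K/k)$. Exploration must be spread over $k$ items as well, since always chasing the widest item would bring back $\log K$. This leaves up to $k-1$ items with uncontrolled width, and Ridge estimates those.

> **Spread-Screen$(k)$**
>
> If $k=K$, return the estimate of Ridge$(S,\epsilon^2)$. Otherwise:
>
> 1. Run Probe$\big(S,\,k,\,40\sqrt d,\,\lceil d\log(2K/k)/\epsilon^2\rceil\big)$.
> 2. Let $Z$ be the $k-1$ items with the largest $w$. If $k>1$, run Ridge$(Z,\epsilon^2)$.
> 3. Return the second estimate on $Z$ and the first elsewhere.

**Analysis.**

**Lemma 8.** *If $k=K$ or $d\ge K^2$, then Spread-Screen$(k)$ is a $k$-screen.*

**Theorem 9 (Regret with Spread-Screen).** *Suppose that $k=K$ or $d\ge K^2$, and put*

$$\mathcal U_k=\mathbf 1\{k<K\}\sqrt{dT\log(2K/k)}+\mathbf 1\{k>1\}\big(k^{1/4}T^{3/4}+k^{1/2}T^{2/3}\big).$$

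*Run Screen-and-Halve with Spread-Screen$(k)$ and the least $J\ge0$ such that $2^{-J}\le\mathcal U_k/T$. Then $\mathbb ER_T\lesssim\mathcal U_k$.*

*Proof (sketch).* The lengths of the calls within a level decay geometrically, and Lem. 5 bounds the regret of each round. The sum over levels is dominated by the last one. The full proof is in Appendix A.7. $\square$

## 4 Lower Bounds for Dueling and Subsetwise Feedback

The lower bounds hold for every $q$, because the information in a winner is controlled by an average over the played items.

**Lemma 10 (Information in a winner).** *Let $\theta,\theta'$ lie in the unit ball. The KL divergence between their winner distributions on a multiset $X$ is at most $\frac4{|X|}\sum_{x\in X}(x^\top(\theta-\theta'))^2$.*

**Main Idea.** We hide one of $M$ nearly orthogonal vectors in $\mathbb R^D$. A wrong guess leaks little about it, so locating it costs a factor $\log(eM/D)$ more than searching $D$ orthogonal directions. Each item concatenates $\ell$ such guesses, and there are $g$ independent types of context.

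Call $(D,M)$ *admissible* if $D=M=2$, or if $D\ge64$ is a power of 4 and $M$ is an integer with $D\le M\le D^{3/2}$.

**Lemma 11 (Product instances).** *Let $(D,M)$ be admissible, and put $\Gamma=\log(eM/D)$. Let $\ell,g\ge1$ be integers with $g\ell D\le d$, $M^\ell\le K$ and $g\le T$. Then*

$$R_q^*\gtrsim\min\big\{T/\sqrt g,\ \ell\sqrt{gD\Gamma T}\big\}.$$

Choosing the four parameters gives the full curve.

**Theorem 12 (Regret lower bound).** *For all $d,K,q\ge2$ and $T\ge1$, $\ R_q^*\gtrsim\min\{T,\mathcal R\}$.*

The items within a set are dependent in these instances. At long horizons, independent items are just as hard.

**Theorem 13 (Independent items).** *Let $T\ge d^2$, and let all items be independent and uniform on $\{\pm d^{-1/2}\}^d$. For every learner and every $q$, some $\theta^*$ in the unit ball gives $\mathbb ER_T\gtrsim\sqrt{dTL}$.*

The proofs are in Appendix B.

## 5 Minimax Regret for General Subsetwise Feedback (any $q\ge2$)

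*Proof of Thm. 1.* Either condition implies $\mathcal R\le T$, so Thm. 12 gives the lower bound. Duels are allowed for every $q$, so the algorithms of Sec. 3 are available for the upper bound.

For $T\ge d^2$ we have $\mathcal R\asymp\sqrt{dTL}$. Under (A), the second term of Thm. 7 is at most $\sqrt{dT}$, which settles that case.

Under (B), apply Thm. 9 with $k=\min\{K,\lceil d^2/T\rceil\}$. Since $T\ge k^3$, we have $k^{1/2}T^{2/3}\le k^{1/4}T^{3/4}$. Since $d\ge K^2$, the logarithm attains the minimum in both $L$ and $\Lambda$. There are three cases.

- If $T\ge d^2$, then $k=1$ and $\mathcal U_k=\sqrt{dTL}\asymp\mathcal R$.
- If $d^2/K<T<d^2$, then $d^2/T\le k\le2d^2/T$. Hence $k^{1/4}T^{3/4}\lesssim\sqrt{dT}$, and $\mathcal U_k\lesssim\sqrt{dT\log(2+KT/d^2)}\asymp\mathcal R$.
- If $T\le d^2/K$, then $k=K$ and $\mathcal U_k\lesssim K^{1/4}T^{3/4}\asymp\mathcal R$.

The comparisons with $\mathcal R$ use the identity $K^{1/4}T^{3/4}=(KT/d^2)^{1/4}\sqrt{dT}$. $\square$

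## 6 Conclusion and Future Scopes

We have determined the minimax regret of stochastic contextual preference bandits up to an absolute constant, jointly in $d$, $K$, $T$ and $q$, under condition (A) or (B). Outside these conditions the lower bound still holds, but we have not matched it in general. The obstacle is the bias created by the nonlinear link.

Our guarantees are in expectation and for a known horizon, so the sharp dependence on a failure probability remains open. For $T<d^2$, we have not determined whether independent items make the problem easier.

## A Appendix for Sec. 3

### A.1 Proof of Lem. 2

We start with a deterministic inequality. Let $V'=V+zz^\top$, $\gamma\in[2,5]$ and $\zeta\in\mathbb R$. For a vector $v$, put $m=z^\top v$ and $v'=v-V'^{-1}z(\gamma m+\zeta)$. With $h'=\|z\|^2_{V'^{-1}}\le1/10$,

$$\|v'\|_{V'}^2=\|v\|_V^2+m^2-2m(\gamma m+\zeta)+h'(\gamma m+\zeta)^2 .$$

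The last term is at most $\gamma m^2+\zeta^2/5$. Using $\gamma\ge2$ and $-2m\zeta\le m^2/2+2\zeta^2$, we get

$$\|v'\|_{V'}^2+\tfrac12m^2\le\|v\|_V^2+3\zeta^2.\tag{3}$$

**Part (a).** Run the recursion on two label sequences $(y_t)$ and $(\tilde y_t)$. By the mean value theorem, the difference of the iterates evolves as above with $\zeta=\tilde y_t-y_t$. Rescaling only decreases $\|\cdot\|_V$. Hence (3) gives

$$\|\theta-\tilde\theta\|_V^2\le3\sum_t(y_t-\tilde y_t)^2.$$

The density of $o+U$ is at least $\sigma(-2)>1/10$ throughout its support $[-\frac12,\frac32]$. Its quantile function is therefore 10-Lipschitz, and $y$ has the law of an 80-Lipschitz function of a standard normal variable. It follows that $v^\top\theta/\|v\|_{V^{-1}}$ has the law of an $80\sqrt3$-Lipschitz function of a standard Gaussian vector.

The Gaussian concentration inequality states that a $\kappa$-Lipschitz function $F$ of such a vector satisfies $\Pr(|F-\mathbb EF|>t)\le2e^{-t^2/(2\kappa^2)}$. Integrating this tail gives (a).

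**Part (b).** We have $\mathbb Ey=f(z^\top\theta^*)$, because $|z^\top\theta^*|\le2$. Taking expectations in the update shows that $b$ evolves as above with

$$\zeta=\mathbb Ef(z^\top\theta)-f(z^\top\mathbb E\theta).$$

Since $f'$ is 2-Lipschitz, (a) gives $|\zeta|\le\mathbb E(z^\top\xi)^2\le C_0h$. Now apply (3), with $C_1=3C_0^2$. $\square$

**Consequences.** For $x$ in a fixed collection of $N\le K$ items, put $G_x=z_x^\top\xi/\|z_x\|_{V^{-1}}$, with $G_x=0$ if $z_x=0$. Then

$$\mathbb EG_x^2\le C_0,\qquad \mathbb E\langle G^2\rangle_r\le C_0\log(1+2N/r),\qquad \mathbb E\exp\Big(\frac{\max_xG_x^2}{C_0L}\Big)\le e.\tag{4}$$

The first bound is immediate from (a). The second follows from Jensen's inequality and $\exp(\langle G^2\rangle_r/C_0)\le1+r^{-1}\sum_x\exp(G_x^2/C_0)$.

For the third, suppose first that $L=\log(2K)$. Jensen's inequality then bounds the expectation by $(2K)^{1/L}=e$. If $L=d$, use $\max_xG_x^2\le\|\xi\|_V^2$. The right side is a sum of the squares of $d$ variables covered by (a), so convexity bounds the expectation by 2.

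Below, (4) is always applied conditionally on the design and $S$.

### A.2 Proof of Lem. 3

Change coordinates so that $V_1=I$, and put $h_t=\|z_t\|_{V_t^{-1}}^2\le1$. Cauchy–Schwarz gives $h_t^2\le\tau\|V_t^{-1}z_t\|^2$. By the Sherman–Morrison formula,

$$\operatorname{tr}V_t^{-1}-\operatorname{tr}V_{t+1}^{-1}=\frac{\|V_t^{-1}z_t\|^2}{1+h_t}\ge\frac{h_t^2}{2\tau}.$$

Sum over $t$ and use $\operatorname{tr}V_1^{-1}=d$. $\square$

### A.3 Proof of Lem. 4

Let $z_t$ be the vector used in round $t$, with $z_t=0$ if there is no update. Then $h_t=\|z_t\|^2_{V_t^{-1}}\le4/\lambda\le1/10$.

**Part (a).** Put $\omega_t=\mathbb E\langle w_t\rangle_r$, which is nonincreasing in $t$. The second sampling option gives $\mathbb Eh_t\ge\omega_t/2$.

For $s\ge t$, the set seen in round $s$ is independent of $V_t$. Under either option, the candidate is uniform on at least $r$ items. Hence $\mathbb E\|z_s\|^2_{V_t^{-1}}\le\omega_t$. Moreover, the inequality $h\le2\log(1+h)$ on $[0,1]$ and the AM–GM inequality give

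$$\sum_{s=t}^{2t-1}h_s\le2\log\frac{\det V_{2t}}{\det V_t}\le2d\log\Big(1+\frac1d\sum_{s=t}^{2t-1}\|z_s\|_{V_t^{-1}}^2\Big).$$

Take expectations, apply Jensen's inequality, and put $p_t=t\omega_t/d$. The result is

$$p_{2t}\le8\log(1+p_t).$$

Since $p_1\le1$ and $8\log33<32$, we have $p_t\le32$ at all powers of two up to $2n$. Monotonicity gives $\omega_t\le64d/t$ for all $t\le2n$. Finally, $\iota>n$.

**Part (b).** Put $B_t=\sum_{x\in A}\epsilon(z_x^\top b_t)^2/c(x)$. The bias $b_t$ depends only on $z_1,\dots,z_{t-1}$. The first sampling option therefore gives $\mathbb E(z_t^\top b_t)^2\ge\mathbb EB_t/(2N)$. By Lem. 2(b) and Lem. 3,

$$\frac12\sum_{t\le2n}(z_t^\top b_t)^2\le\lambda+C_1\min\{8d/\lambda,\ 32n/\lambda^2\}.$$

Averaging over $\iota$ gives $\mathbb EB_\iota\lesssim\beta$.

Apply $|s|\le\alpha c+s^2/(4\alpha c)$ to $s=z_x^\top(b_\iota+\xi_\iota)$. Whenever $w(x)\le W$, this yields

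$$\chi(x)\le\frac{B_\iota+WG_x^2}{2\alpha\epsilon}.$$

Both $W$ and $x^\circ$ are fixed given the design and $S$, so (4) finishes the proof. $\square$

### A.4 Proof of Lem. 5

All three bounds hold at $j=0$, because $c_0=1$ and $\Delta\le2$. Fix a level $j$ and write $(\epsilon,a,c)$ for its state. Let $\chi_i$ be the excess error of $\hat u_i$ on $Y_i$ at tolerance $\alpha_i$. The constants in (1) and (2) do not depend on the state.

**Part-1: the best item stays cheap.** Since $u(x^*)\ge0$, we have $(-\hat u_0(x^*))_+\le c(x^*)/8+\chi_0(x^*)$. The item $x^*$ is predetermined, so (2) gives

$$\mathbb Ec_{j+1}(x^*)\le\tfrac14\mathbb Ec_j(x^*)+O(\epsilon_j).$$

As $\epsilon_{j+1}=\epsilon_j/2$, the ratio $\mathbb Ec_j(x^*)/\epsilon_j$ stays bounded by an absolute constant.

**Part-2: the anchor is good.** Put $F_i=\Delta+\mu_ic$, and let $x_i^\circ$ minimise $F_i$ on $Y_i$. This item is predetermined for the call that produces $\hat u_i$. We claim that

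$$\min_{Y_{i+1}}F_{i+1}\le\min_{Y_i}F_i+\chi_i(x_i^\circ)+\langle\chi_i\rangle_{k_{i+1}}.\tag{5}$$

If $x_i^\circ\in Y_{i+1}$, this follows from $\mu_{i+1}\le\mu_i$. Otherwise every $x\in Y_{i+1}$ scored at least as high as $x_i^\circ$. Using $\mu_{i+1}=\mu_i-2\alpha_i$, we obtain

$$u(x)-\mu_{i+1}c(x)+\chi_i(x)\ \ge\ u(x_i^\circ)-\mu_ic(x_i^\circ)-\chi_i(x_i^\circ).$$

Substitute $u=\Delta(a)-\Delta$ and average over $x\in Y_{i+1}$ to get (5).

The last two terms of (5) have expectation $O(2^{-i/8}\epsilon)$. For $i=0$ this is (2). For $i\ge1$ it is (1), with $k_i/k_{i+1}\le2$. Also $\min F_0\le\mu_0c(x^*)$, where $\mu_0$ is an absolute constant. Summing (5) and using Part-1 gives $\mathbb E\Delta(a_{j+1})\lesssim\epsilon_j$.

**Part-3: costs dominate gaps.** For every item,

$$\Delta(x)=\Delta(a)-u(x)\le\Delta(a)-\hat u_0(x)+\tfrac18c(x)+\chi_0(x)\le c_{j+1}(x)+\Delta(a)+\chi_0(x).$$

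The third bound at level $j+1$ follows from (2) and the bound on $\mathbb E\Delta(a_j)$.

**Part-4: one round of Probe.** The current set is independent of the state, so the three bounds apply to it. The candidate is uniform on at least $r$ items, and

$$\frac{\epsilon}{c(x)}\Delta(x)\le\epsilon+(\Delta(x)-c(x))_+.$$

The expected regret of the round is thus at most $\mathbb E\Delta(a)+\epsilon+\mathbb E\langle(\Delta-c)_+\rangle_r$. $\square$

### A.5 Proof of Lem. 6

Put $V^0=40\sqrt d\,I$. Every $x\in A_s$ satisfies $\|z_x\|^2_{(V^s)^{-1}}\le\tau_s\le1/10$, including when $s=0$.

**Part-1: few duels.** By Lem. 3, the updates of stage $s$ satisfy $\sum h^2\le2d\tau_s$. Each has $h>\tau_s/8$, so there are at most $128d/\tau_s$ of them.

The event $A_{s+1}\ne A'_s$ says that some item of $A_s'$ has squared width above $\tau_s/8$ just before the rescaling. Widths decrease within a stage, and the sets are i.i.d. So this event is no more likely than an update in any given round of the stage. Therefore

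$$\Pr(A_{s+1}\ne A_s')\le\frac{128d}{\tau_sn_s}.\tag{6}$$

**Part-2: accuracy at each stage.** Let $b^s$ be the bias of $\theta^s$, and put $C_2=\max\{400,2C_1\}$. We claim that $\|b^s\|_{V^s}^2\le C_2d\tau_s$.

At $s=0$ this holds because $40\sqrt d=400d\tau_0$. By Lem. 2(b), stage $s$ adds at most $2C_1d\tau_s\le C_2d\tau_s$. The rescaling then divides the total by four, which gives at most $C_2d\tau_{s+1}$.

It follows that for $x\in A_s$,

$$|z_x^\top(\theta^s-\theta^*)|\le\rho_s\Xi_s,\qquad \Xi_s=\sqrt{C_2}+\max_{x\in S}|G_x|/\sqrt L,$$

where $G$ is computed from $\theta^s$ and $V^s$. By (4), $\mathbb Ee^{16\Xi_s}\lesssim1$ conditionally on the design and $S$. In particular, $\mathbb E(\Xi_s-m/8)_+\lesssim e^{-2m}$ for $m\ge0$.

**Part-3: the excess error.** Each item reaches $A_{s_*}$, or is dropped for its cost, or is dropped for its width. Hence

$$\max_x\chi(x)\le\rho_{s_*}\Xi_{s_*}+\sum_{s<s_*}\rho_s\Big(\Xi_s-\frac{s_*-s}8\Big)_++\sum_{s<s_*}\rho_s\Xi_s\mathbf 1\{A_{s+1}\ne A_s'\}.$$

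The first term has expectation $O(\epsilon)$. So does the first sum, because $\rho_s\le2^{s_*-s}\epsilon$ and $2<e^2$.

In the second sum, the indicator is a function of the design and $S$. By (6), its $s$-th term has expectation at most a constant times

$$\frac{d\rho_s}{\tau_sn_s}=\frac{d^{3/2}+d\sqrt{L/\tau_s}}{n_s}\le\epsilon\Big(\frac1{s_*}+\frac1{(s_*-s)^2}\Big).$$

Thus $\mathbb E\max_x\chi(x)\lesssim\epsilon$, which implies (2) with $k=1$.

**Part-4: regret.** If $s_*=0$, no rounds are used, so assume $s_*\ge1$. Lem. 5 now applies with $k=1$.

A round has regret at most $\Delta(a)+\max_x(\Delta(x)-c(x))_+$, plus $c(x)$ if it updates on $x$. The first two terms have expectation $O(\epsilon)$. The costs of the updates in stage $s$ total at most

$$\frac{128d}{\tau_s}(s_*-s)\rho_s\le128\,\epsilon n_s.$$

So the expected regret is at most a constant times

$$\epsilon\sum_{s<s_*}n_s\lesssim s_*^2d^{3/2}+d\sqrt{L/\tau_{s_*}}.$$

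Since $\rho_{s_*}>\epsilon/2$, we have $1/\tau_{s_*}\lesssim\sqrt d/\epsilon+L/\epsilon^2$. This gives $s_*\lesssim\log(2d/\epsilon)$. Since $\sqrt{L\tau_{s_*}}\le\epsilon$, it also gives

$$d\sqrt{L/\tau_{s_*}}\le d\epsilon/\tau_{s_*}\lesssim d^{3/2}+dL/\epsilon.\qquad\square$$

### A.6 Proof of Thm. 7

Regret is nonnegative, so we may let all $J$ levels finish even if they run past $T$. By Lem. 5 and Lem. 6,

$$\mathbb ER_T\lesssim\epsilon_JT+\sum_{j<J}\Big(\frac{dL}{\epsilon_j}+d^{3/2}\log^2\frac{2d}{\epsilon_j}\Big).$$

The choice of $J$ makes both $\epsilon_JT$ and $\sum_{j<J}dL/\epsilon_j$ at most $2\sqrt{dTL}$.

There are $O(\log 2d)$ levels with $\epsilon_j\ge1/d$, and their last terms total $O(d^{3/2}\log^3(2d))$. For $\epsilon_j<1/d$,

$$d^{3/2}\log^2(2d/\epsilon_j)\le d\,\epsilon_j^{-1/2}\log^2(2/\epsilon_j^2)\lesssim d/\epsilon_j,$$

which is absorbed by $dL/\epsilon_j$. $\square$

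### A.7 Proofs of Lem. 8 and Thm. 9

*Proof of Lem. 8.* For $k=K$, (1) with $\delta=\epsilon^2$ is exactly (2).

Let $k<K$, and put $L_k=\log(2K/k)\ge\log2$. In the call to Probe, $d\ge K^2$ gives

$$\beta\lesssim K\sqrt d/n\le d/n\lesssim\epsilon^2.$$

Every item outside $Z$ has $w(x)\le W:=\langle w\rangle_k$, and Lem. 4(a) gives $\mathbb EW\le64\epsilon^2/L_k$. Also $\log(1+2K/r)\le L_k+\log(1+k/r)$. Lem. 4(b) therefore gives (2) for the excess error outside $Z$.

On $Z$, (2) follows from (1) with $N=k-1$. Adding the two bounds completes the proof. $\square$

*Proof of Thm. 9.* Consider a level with accuracy $\epsilon$, and put $H=k/\epsilon^4+k^{3/2}/\epsilon^3$. By Lem. 5, its calls contribute as follows.

- The initial Probe, present only if $k<K$, has regret $O(dL_k/\epsilon)$.
- The Ridge call in the screen, present only if $k>1$, uses $k$ or $k-1$ items. It has regret $O(\epsilon H)$.
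- For $1\le i<I$, we have $k2^{1-i}\le k_i\le k2^{2-i}$. So call $i$ lasts $O(2^{-i/2}H)$ rounds, each with regret $O((1+i)\epsilon)$. These calls total $O(\epsilon H)$, and they are absent if $k=1$.

Letting all levels finish as before,

$$\mathbb ER_T\lesssim\epsilon_JT+\sum_{j<J}\Big(\mathbf 1\{k<K\}\frac{dL_k}{\epsilon_j}+\mathbf 1\{k>1\}\Big(\frac k{\epsilon_j^3}+\frac{k^{3/2}}{\epsilon_j^2}\Big)\Big).$$

We have $\epsilon_J\le\mathcal U_k/T<\epsilon_j$ for all $j<J$. The sums are geometric, so every term is $O(\mathcal U_k)$. $\square$

## B Appendix for Sec. 4

### B.1 Proof of Lem. 10

The KL divergence is a Bregman divergence of the log-sum-exp function between the two score vectors. On the segment joining them, all scores lie in $[-1,1]$, so each winning probability $p_x$ is at most $e^2/|X|$. The Hessian $\operatorname{diag}(p)-pp^\top$ is therefore at most $(e^2/|X|)I$. Taylor's theorem and $e^2/2<4$ give the claim. $\square$

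### B.2 Proof of Lem. 11

**The vectors.** If $D=2$, let $v_1,v_2$ be the standard basis. Otherwise let $\mathbb F$ be the field with $\sqrt D$ elements. Choose $M$ polynomials of degree at most two over $\mathbb F$, and let $v_1,\dots,v_M\in\mathbb R^{\mathbb F\times\mathbb F}$ be the indicators of their graphs, scaled to unit length [8]. Two graphs share at most two points, so

$$0\le v_j^\top v_{j'}\le2/\sqrt D\le1/4\qquad(j\ne j').$$

**The instance.** Take $g\ell$ orthogonal blocks of dimension $D$, indexed by $(i,l)\in[g]\times[\ell]$. Each round has a uniform type $i\in[g]$. Its items are all the vectors $\ell^{-1/2}(v_{j_1},\dots,v_{j_\ell})$ placed in the blocks $(i,\cdot)$, with repetitions to reach $K$ items.

Draw independent uniform symbols $j^*_{il}\in[M]$. Let $\theta^*$ equal $\nu\sqrt\ell\,v_{j^*_{il}}$ in block $(i,l)$, where

$$\nu=c_0\min\Big\{\frac1{\ell\sqrt g},\ \sqrt{\frac{gD\Gamma}T}\Big\},\qquad c_0=\frac1{100}.$$

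Then $\|\theta^*\|^2=g\ell^2\nu^2\le1$. An item of type $i$ has gap at least $\frac34\nu\cdot\#\{l:j_l\ne j^*_{il}\}$.

**One block.** Fix $(i,l)$. Condition on the sequence of types, all other hidden symbols, and the learner's random seed. Suppose that type $i$ occurs $n$ times, with $1\le n\le4T/g$.

Let $P_j$ be the law of the run when $j^*_{il}=j$. Let $P_0$ be its law when this block of $\theta^*$ is zero. In each round of type $i$, record the fraction of played items with $j_l=j$, and let $N_j$ be the sum of these fractions. Thus $\sum_jN_j=n$. We claim that

$$\frac1M\sum_jP_j(N_j\le3n/4)\ge\frac14.\tag{7}$$

Suppose first that $D=2$. By Lem. 10, $\mathrm{KL}(P_j\|P_0)\le4\nu^2n\le32c_0^2$. The two events $\{N_j>3n/4\}$ are disjoint. By Pinsker's inequality, the average of their $P_j$-probabilities is at most $\frac12+4c_0$, which gives (7).

Now suppose that $D\ge64$, and let $E_j=\{N_j\ge16n/D\}$. At most $D/16$ of these events can occur together, so

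$$\bar p_0:=\frac1M\sum_jP_0(E_j)\le\frac D{16M}.$$

Stop the run when the partial sum defining $N_j$ first reaches $16n/D$, or at time $T$. The stopped history determines $E_j$, and the partial sum at stopping is at most $16n/D+1$.

Between $P_j$ and $P_0$, the score of an item of type $i$ changes by $\nu$ if $j_l=j$, and by at most $2\nu/\sqrt D$ otherwise. Other types are unaffected. By the chain rule and Lem. 10, the KL divergence of the stopped histories is at most

$$4\nu^2\Big(\frac{16n}D+1+\frac{4n}D\Big)\le324c_0^2\,\Gamma .$$

Put $\bar p=\frac1M\sum_jP_j(E_j)$. By data processing and convexity, the same quantity bounds the binary divergence $\mathrm{kl}(\bar p,\bar p_0)$. This divergence is at least $\bar p\log(16M/D)-\log2$. Hence $\bar p\le\frac14+324c_0^2<\frac12$. As $16n/D\le n/4$, (7) follows.

**Summing over blocks.** By (7), such a block contributes at least $\frac34\nu\cdot\frac n{16}$ to the expected regret.

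The type of a given round occurs $1+(T-1)/g\le2T/g$ times in expectation. By Markov's inequality, an expected $T/2$ rounds or more have a type that occurs at most $4T/g$ times. Summing over blocks shows that the regret averaged over $\theta^*$ is $\Omega(\ell\nu T)$, which is the claimed bound. $\square$

### B.3 Proof of Thm. 12

Put

$$\epsilon=\min\{1,\mathcal R/T\},\qquad k=\min\{K,\lceil d\epsilon^2\rceil\},\qquad L'=\min\{d,\log(eK/k)\}.$$

Note that $k\le\min\{d,K\}$ and $L'\ge1$.

**Part-1: a bound on the horizon.** We show that

$$T\epsilon^2\lesssim L'\min\{d,k/\epsilon^2\}.\tag{8}$$

If $d\epsilon^2\ge K$, the minimum equals $K/\epsilon^2$, and (8) follows from $\epsilon^4\le K/T$.

Otherwise the minimum equals $d$. Since $T\epsilon^2\le d\Lambda$, it suffices to show that $\Lambda\lesssim L'$. Put $Q=K\min\{1,T/d^2\}$. We have

$$k\le1+\Lambda d^2/T\le3\Lambda\max\{1,d^2/T\}.$$

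So $K/k\ge\max\{1,\ Q/(3\log(2+Q))\}$. This gives $\log(eK/k)\gtrsim\log(2+Q)$, as needed.

**Part-2: choice of vectors.** We find an admissible $(D,M)$ and an $\ell\ge1$ with

$$M^\ell\le K,\qquad k\lesssim\ell D\le d,\qquad \ell\,\Gamma\gtrsim L'.\tag{9}$$

If $d<64$ or $K<512$, then $k$ and $L'$ are bounded, and $D=M=2$ with $\ell=1$ works. Assume from now on that $d\ge64$ and $K\ge512$.

Suppose that $k\ge K^{2/3}$. Let $\ell=1$, let $D$ be the largest power of 4 not exceeding $k$, and let $M=\min\{K,D^{3/2}\}$. Then $D\ge64$ and $M\ge K/8$. Thus $\Gamma\ge\max\{1,\log(eK/(8k))\}\gtrsim L'$, and (9) holds.

Suppose instead that $k<K^{2/3}$. For each power of four $D\in[64,K^{2/3}]$, put $M=D^{3/2}$ and $\ell_D=\lfloor\log K/\log M\rfloor\ge1$. Then $\ell_D\Gamma\ge\frac16\log K\gtrsim L'$. Choose the least such $D$ with $\ell_DD\ge k/4$. One exists, because the largest candidate exceeds $K^{2/3}/4$.

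- If $D>64$, minimality gives $\ell_DD\le4\,\ell_{D/4}\,(D/4)<k\le d$. Take $\ell=\ell_D$.
- If $D=64$, take $\ell=\min\{\ell_D,\lfloor d/64\rfloor\}$. When the second term is the smaller, $\ell D\ge d/2\ge k/2$ and $\ell\Gamma\ge d/128\gtrsim L'$.

In both cases (9) holds.

**Part-3: choice of types.** Let $g=\min\{\lfloor d/(\ell D)\rfloor,\lfloor\epsilon^{-2}\rfloor\}\ge1$. Since $\mathcal R\ge\sqrt T$, we have $g\le T$. Clearly $T/\sqrt g\ge\epsilon T$. By (9) and then (8),

$$\ell^2gD\Gamma=(g\ell D)(\ell\Gamma)\gtrsim\min\{d,k/\epsilon^2\}\,L'\gtrsim T\epsilon^2 .$$

Lem. 11 now gives $R_q^*\gtrsim\epsilon T=\min\{T,\mathcal R\}$. $\square$

### B.4 Proof of Thm. 13

Draw $\theta^*$ uniformly from $\{\pm\mu\}^d$, where $\mu=c_1\sqrt{d/T}$ and $c_1\le1$ is a small absolute constant. Then $\|\theta^*\|\le1$.

**The learner's score.** Flipping one coordinate changes every score by $2\mu/\sqrt d$. By Lem. 10, the two laws of the run have KL divergence at most $16c_1^2$, and hence total variation distance at most $3c_1$. The same bound holds after averaging over the other coordinates.

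Let $m_t$ be the posterior mean of $\theta^*$ before round $t$. Each coordinate satisfies $\mathbb E|m_{t,i}|\le3c_1\mu$ and $|m_{t,i}|\le\mu$. Therefore $\mathbb E\|m_t\|^2\le3c_1\mu^2d$.

The set $S_t$ is independent of $\theta^*$ and of the past. By Cauchy–Schwarz and the sub-Gaussian maximal inequality, the learner's expected average score in round $t$ is at most

$$\mathbb E\max_{x\in S_t}x^\top m_t\le\mathbb E\|m_t\|\cdot\min\big\{1,\sqrt{2\log K/d}\big\}\le\mu\sqrt{6c_1L}.$$

**The best score.** The expected best score is $\mu d^{-1/2}\,\mathbb E\max_{i\le K}\Sigma_i$, where the $\Sigma_i$ are independent sums of $d$ random signs. We check that $\mathbb E\max_i\Sigma_i\gtrsim\sqrt{dL}$.

When $L$ is below an absolute constant, Khintchine's inequality suffices:

$$\mathbb E\max_i\Sigma_i\ge\tfrac12\mathbb E|\Sigma_1-\Sigma_2|\gtrsim\sqrt d.$$

For larger $L$, split the signs into $\ell=\lfloor L/4\rfloor$ groups, each of size at least $d/(2\ell)$. By the Paley–Zygmund inequality and symmetry, a group sum is at least half its standard deviation with probability at least $3/32>e^{-3}$. Hence

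$$\Pr\Big(\Sigma_i\ge\tfrac12\sqrt{d\ell/2}\Big)\ge e^{-3\ell}\ge1/K.$$

The maximum reaches this level with probability at least $\frac12$, and its negative part has expectation at most $\sqrt d$. So $\mathbb E\max_i\Sigma_i\ge\frac14\sqrt{d\ell/2}-\sqrt d\gtrsim\sqrt{dL}$.

For small enough $c_1$, each round therefore has expected regret $\Omega(\mu\sqrt L)$. Summing over the $T$ rounds gives $\Omega(\sqrt{dTL})$ on average over $\theta^*$, and hence for some $\theta^*$. $\square$
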